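# A Short Proof of the Optimality Conditions for Eddy Current Control in Multiply Connected Conductors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order optimality conditions of Tröltzsch and Valli for distributed control of the time-harmonic eddy current equations are proved by an elementary argument. Their setting is retained: a Lipschitz conductor inside a connected insulator, bounded uniformly positive definite coefficients, and a quadratic tracking functional. For convex sets of complex currents, the conditions follow from one algebraic identity. For box-constrained currents of fixed phase with an $L^1$-cost, the multiplier is written down explicitly and verified by a single test control. Neither a subdifferential sum rule nor a localization argument is needed. The strong adjoint system is obtained from three test fields, without surface differential operators or smoothness assumptions on the adjoint state.

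**Keywords:** eddy current equations; H-based formulation; optimal control; sparse control; optimality conditions

**AMS Subject Classification:** 49K20, 35Q60, 35J25

## 1. Introduction

In the H-based eddy current model, the magnetic field is a vector unknown in the conductor. In the insulator it is represented by a scalar potential and finitely many harmonic fields [1]. Tröltzsch and Valli [12] studied the control of this model by an impressed current. Their main result is the system of first-order optimality conditions, given for a quadratic objective in [12, Thm. 3.4] and for an additional $L^1$-cost in [12, Thm. 4.1]. We prove both statements under their original hypotheses (Theorems 3.2 and 4.1 below), together with the strong adjoint system and the sparsity properties. No result of [12] is used in the proofs.

The main difficulty is the existence of the multiplier for the $L^1$-term. In [12], the constraints are moved into the objective by an indicator function. The Moreau–Rockafellar theorem then splits a subdifferential and produces the multiplier together with an element of a normal cone. Subdifferential calculus is also the usual tool for other state equations; see [5, 11, 14]. Alternatively, one can localize the variational inequality and discuss scalar problems, as in [7, 13], or double the number of controls, as in [10]. Our proof needs none of these steps. We define the multiplier by truncation and insert one control into the variational inequality. This gives two nonnegative terms whose sum has a nonpositive integral, and their vanishing is the assertion.

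Two further steps become shorter. The objective is not complex differentiable, which is handled by directional derivatives in [12] and, for a related problem, by Wirtinger derivatives in [2]. Here we only expand a square. Moreover, testing the adjoint equation with gradients on the whole domain gives the normal interface condition, the equation in the insulator and the outer boundary condition at once. This replaces the successive integrations by parts and the surface divergence calculation of [12, Thm. 3.6].

The individual ingredients are known. Lemma 3.1 rests on the usual reciprocity between state and adjoint state, cf. [12, Lemma 3.3]. The convexity argument in Theorem 3.2 is classical [6, Chap. II, Prop. 2.2], and gradient test fields are standard for eddy currents [1]. Our test control is the search direction of the generalized conditional gradient method [3, 8]. The closest earlier idea is the characterization of minimizers as zeros of the gap functional of that method [8, Thm. 2.4]. Our contribution is to use this direction to prove that the multiplier exists, by splitting the gap into two nonnegative terms.

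## 2. The eddy current model

### 2.1. *Geometry and function spaces*

**Assumption 2.1** (Geometry and coefficients) *The Lipschitz domain $\Omega\subset\mathbb R^3$ is bounded and simply connected, and $\partial\Omega$ is connected. The conductor $\Omega_C$ is an open Lipschitz set with finitely many components and $\operatorname{cl}\Omega_C\subset\Omega$. The insulator $\Omega_I=\Omega\setminus\operatorname{cl}\Omega_C$ is connected. The matrix functions $\mu$ on $\Omega$ and $\sigma$ on $\Omega_C$ are real, symmetric, measurable, bounded and uniformly positive definite. The frequency $\omega$ is real and nonzero.*

This assumption is in force throughout. We write $\Gamma=\partial\Omega_C$ for the interface, $\mathbf n$ for its unit normal pointing out of $\Omega_I$, and $\mathbf n_\Omega$ for the outer normal of $\Omega$. The inner product $(\cdot,\cdot)$ of the complex space $L^2(\Omega_C)^3$ is linear in its first argument, and $\|\cdot\|$ is the associated norm.

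We use the following standard trace properties [4], [9, Sect. 3.5].

- The tangential traces on $\Gamma$ from $H(\operatorname{curl};\Omega_C)$ and from $H(\operatorname{curl};\Omega_I)$ are continuous maps onto the same space.
- The two tangential traces of a field in $H(\operatorname{curl};\Omega)$ agree, and so do the two normal traces of a field in $H(\operatorname{div};\Omega)$.
- For $\mathbf A,\mathbf R\in H(\operatorname{curl};\Omega_C)$, Green's formula holds with the boundary integral read as a duality pairing:

$$
(\mathbf A,\operatorname{curl}\mathbf R)-(\operatorname{curl}\mathbf A,\mathbf R)=\int_\Gamma\mathbf A\cdot(\overline{\mathbf R}\times\mathbf n).\tag{2.1}
$$

Let $\boldsymbol\rho_1,\dots,\boldsymbol\rho_g$ be a basis of the finite-dimensional space of real fields $\boldsymbol\rho\in L^2(\Omega_I)^3$ with $\operatorname{curl}\boldsymbol\rho=\mathbf 0$ and $\operatorname{div}(\mu\boldsymbol\rho)=0$ in $\Omega_I$ and $\mu\boldsymbol\rho\cdot\mathbf n=0$ on $\partial\Omega_I$; see [1]. The Gram matrix $M_{kj}=\int_{\Omega_I}\mu\boldsymbol\rho_k\cdot\boldsymbol\rho_j$ is positive definite.

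The state space $\mathbf V_0$ consists of the triples

$$
\mathbf u=(\mathbf H,\psi,\boldsymbol\alpha)\in H(\operatorname{curl};\Omega_C)\times H^1(\Omega_I)/\mathbb C\times\mathbb C^g
$$

that satisfy

$$
\mathbf H\times\mathbf n=\Big(\nabla\psi+\sum_{j=1}^g\alpha_j\boldsymbol\rho_j\Big)\times\mathbf n\quad\text{on }\Gamma.\tag{2.2}
$$

By continuity of the traces, $\mathbf V_0$ is a Hilbert space with squared norm $\|\mathbf H\|^2+\|\operatorname{curl}\mathbf H\|^2+\int_{\Omega_I}|\nabla\psi|^2+|\boldsymbol\alpha|^2$. We abbreviate $\operatorname{curl}\mathbf u:=\operatorname{curl}\mathbf H$. For a second triple $\mathbf v=(\mathbf H',\psi',\boldsymbol\alpha')$, we define the Hermitian form

$$
m[\mathbf u,\mathbf v]=(\mu\mathbf H,\mathbf H')+\int_{\Omega_I}\mu\nabla\psi\cdot\nabla\overline{\psi'}+M\boldsymbol\alpha\cdot\overline{\boldsymbol\alpha'}.
$$

It also makes sense if the first components belong only to $L^2(\Omega_C)^3$.

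### 2.2. *The weak formulation*

**Lemma 2.2** (Well-posedness) *For either sign and every bounded antilinear functional $L$ on $\mathbf V_0$, there is exactly one $\mathbf u\in\mathbf V_0$ with*

$$
(\sigma^{-1}\operatorname{curl}\mathbf u,\operatorname{curl}\mathbf v)\pm i\omega\,m[\mathbf u,\mathbf v]=L(\mathbf v)\qquad\forall\,\mathbf v\in\mathbf V_0.\tag{2.3}
$$

*It depends linearly and continuously on $L$.*

*Proof.* The form on the left is bounded. For $\mathbf v=\mathbf u$, its first term is real and its second is imaginary. Its modulus is therefore at least
$$
\tfrac12\big((\sigma^{-1}\operatorname{curl}\mathbf u,\operatorname{curl}\mathbf u)+|\omega|\,m[\mathbf u,\mathbf u]\big)\ge c\,\|\mathbf u\|_{\mathbf V_0}^2
$$
with some $c>0$, and the Lax–Milgram lemma applies. □

**Definition 1** (State) For a current $\mathbf J\in L^2(\Omega_C)^3$, the state $\mathbf u_{\mathbf J}=(\mathbf H_{\mathbf J},\psi_{\mathbf J},\boldsymbol\alpha_{\mathbf J})$ is the solution of (2.3) with the plus sign and $L(\mathbf v)=(\sigma^{-1}\mathbf J,\operatorname{curl}\mathbf v)$. The electric field is $\mathbf E_{\mathbf J}=\sigma^{-1}(\operatorname{curl}\mathbf u_{\mathbf J}-\mathbf J)$.

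Both fields are linear and continuous in $\mathbf J$. We keep the definition in the form of the laws of Ampère and Faraday:

$$
\mathbf J=\operatorname{curl}\mathbf u_{\mathbf J}-\sigma\mathbf E_{\mathbf J},\qquad(\mathbf E_{\mathbf J},\operatorname{curl}\mathbf v)+i\omega\,m[\mathbf u_{\mathbf J},\mathbf v]=0\quad\forall\,\mathbf v\in\mathbf V_0.\tag{2.4}
$$

## 3. The optimal control problem

### 3.1. *The objective functional*

Fix weights $\nu_C,\nu_A,\nu_B,\nu_E,\nu\ge0$ and targets

$$
\mathbf u_d=(\mathbf H_d,\psi_d,\boldsymbol\alpha_d)\in L^2(\Omega_C)^3\times H^1(\Omega_I)/\mathbb C\times\mathbb C^g,\qquad\mathbf E_d\in L^2(\Omega_C)^3.
$$

With $N(\mathbf H,\psi,\boldsymbol\alpha):=(\nu_C\mathbf H,\nu_A\psi,\nu_B\boldsymbol\alpha)$, the functional of [12] reads

$$
F(\mathbf J)=\frac12m[N(\mathbf u_{\mathbf J}-\mathbf u_d),\mathbf u_{\mathbf J}-\mathbf u_d]+\frac{\nu_E}2\big(\sigma(\mathbf E_{\mathbf J}-\mathbf E_d),\mathbf E_{\mathbf J}-\mathbf E_d\big)+\frac\nu2\|\mathbf J\|^2.
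$$

It is minimized over a nonempty convex set $\mathbf J_{ad}\subset L^2(\Omega_C)^3$. In [12] this set is also closed and bounded. Then a minimizer exists by weak compactness, since $F$ is convex and continuous. The optimality conditions do not need these two extra properties.

Let $Q$ denote the functional $F$ with both targets set to zero. Then $Q\ge0$ and $Q(s\mathbf K)=s^2Q(\mathbf K)$ for real $s$.

### 3.2. *Adjoint state and optimality conditions*

**Definition 2** (Adjoint state) The adjoint state $\mathbf w_{\mathbf J}=(\mathbf W_{\mathbf J},\eta_{\mathbf J},\boldsymbol\beta_{\mathbf J})\in\mathbf V_0$ is the solution of (2.3) with the minus sign and

$$
L(\mathbf v)=m[N(\mathbf u_{\mathbf J}-\mathbf u_d),\mathbf v]+\nu_E(\mathbf E_{\mathbf J}-\mathbf E_d,\operatorname{curl}\mathbf v).
$$

This is the adjoint equation [12, (3.5)], and Lemma 2.2 shows that it is uniquely solvable. In terms of

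$$
\mathbf D_{\mathbf J}:=\sigma^{-1}\operatorname{curl}\mathbf W_{\mathbf J}-\nu_E(\mathbf E_{\mathbf J}-\mathbf E_d),
$$

it becomes

$$
(\mathbf D_{\mathbf J},\operatorname{curl}\mathbf v)=i\omega\,m[\mathbf w_{\mathbf J},\mathbf v]+m[N(\mathbf u_{\mathbf J}-\mathbf u_d),\mathbf v]\qquad\forall\,\mathbf v\in\mathbf V_0.\tag{3.1}
$$

**Lemma 3.1** *For all $\mathbf J,\mathbf K\in L^2(\Omega_C)^3$,*

$$
F(\mathbf J+\mathbf K)=F(\mathbf J)+\operatorname{Re}(\mathbf D_{\mathbf J}+\nu\mathbf J,\mathbf K)+Q(\mathbf K).\tag{3.2}
$$

*Proof.* Write $\mathbf K=\operatorname{curl}\mathbf u_{\mathbf K}-\sigma\mathbf E_{\mathbf K}$. By (3.1) and the definition of $\mathbf D_{\mathbf J}$,

$$
\begin{aligned}
(\mathbf D_{\mathbf J},\mathbf K)={}&m[N(\mathbf u_{\mathbf J}-\mathbf u_d),\mathbf u_{\mathbf K}]+\nu_E\big(\sigma(\mathbf E_{\mathbf J}-\mathbf E_d),\mathbf E_{\mathbf K}\big)\\
&+i\omega\,m[\mathbf w_{\mathbf J},\mathbf u_{\mathbf K}]-(\operatorname{curl}\mathbf w_{\mathbf J},\mathbf E_{\mathbf K}).
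\end{aligned}
$$

The second line vanishes: take the complex conjugate of Faraday's law (2.4) for the current $\mathbf K$ with $\mathbf v=\mathbf w_{\mathbf J}$. Hence $\operatorname{Re}(\mathbf D_{\mathbf J}+\nu\mathbf J,\mathbf K)$ is the sum of the mixed terms obtained by expanding the three squares in $F(\mathbf J+\mathbf K)$. □

We allow for an additional convex cost, so that the next result also serves Section 4.

**Theorem 3.2** (Optimality conditions) *Let $\mathbf J_{ad}$ be convex and let $\gamma:L^2(\Omega_C)^3\to\mathbb R$ be convex. A control $\mathbf J^*\in\mathbf J_{ad}$ minimizes $F+\gamma$ on $\mathbf J_{ad}$ if and only if*

$$
\operatorname{Re}(\mathbf D_{\mathbf J^*}+\nu\mathbf J^*,\mathbf J-\mathbf J^*)+\gamma(\mathbf J)-\gamma(\mathbf J^*)\ge0\qquad\forall\,\mathbf J\in\mathbf J_{ad}.\tag{3.3}
$$

*In particular, $\mathbf J^*$ minimizes $F$ on $\mathbf J_{ad}$ if and only if its unique adjoint state satisfies*

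$$
\operatorname{Re}\int_{\Omega_C}\Big(\sigma^{-1}\operatorname{curl}\mathbf W_{\mathbf J^*}-\nu_E(\mathbf E_{\mathbf J^*}-\mathbf E_d)+\nu\mathbf J^*\Big)\cdot(\overline{\mathbf J}-\overline{\mathbf J^*})\ge0\qquad\forall\,\mathbf J\in\mathbf J_{ad}.
$$

*Proof.* Let $\Delta$ be the left-hand side of (3.3) and put $\mathbf K=\mathbf J-\mathbf J^*$. For $0<s\le1$, identity (3.2) and the convexity of $\gamma$ give

$$
(F+\gamma)(\mathbf J^*+s\mathbf K)-(F+\gamma)(\mathbf J^*)\le s\Delta+s^2Q(\mathbf K),
$$

with equality for $s=1$. If $\Delta<0$, a small $s$ yields a better admissible control. If $\Delta\ge0$, the choice $s=1$ shows that $\mathbf J$ is no better than $\mathbf J^*$. □

### 3.3. *The adjoint system in strong form*

Fix $\mathbf J\in L^2(\Omega_C)^3$ and omit it from the subscripts. Define

$$
\mathbf B=\begin{cases}i\omega\mu\mathbf W+\nu_C\,\mu(\mathbf H-\mathbf H_d)&\text{in }\Omega_C,\\ i\omega\mu\nabla\eta+\nu_A\,\mu(\nabla\psi-\nabla\psi_d)&\text{in }\Omega_I,\end{cases}\qquad\mathbf b=i\omega M\boldsymbol\beta+\nu_BM(\boldsymbol\alpha-\boldsymbol\alpha_d).
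$$

**Theorem 3.3** (Strong adjoint system) *We have $\mathbf D\in H(\operatorname{curl};\Omega_C)$, $\mathbf B\in H(\operatorname{div};\Omega)$, and, in the sense of distributions and traces,*

$$
\begin{aligned}
\operatorname{curl}\mathbf D&=\mathbf B&&\text{in }\Omega_C,\\
\mathbf W\times\mathbf n&=\big(\nabla\eta+\textstyle\sum_j\beta_j\boldsymbol\rho_j\big)\times\mathbf n&&\text{on }\Gamma,\\
\mathbf B|_{\Omega_C}\cdot\mathbf n&=\mathbf B|_{\Omega_I}\cdot\mathbf n&&\text{on }\Gamma,\\
\operatorname{div}\mathbf B&=0&&\text{in }\Omega_I,\\
\mathbf B\cdot\mathbf n_\Omega&=0&&\text{on }\partial\Omega,\\
b_j&=\textstyle\int_\Gamma\mathbf D\cdot(\boldsymbol\rho_j\times\mathbf n),&&j=1,\dots,g.
\end{aligned}
$$

After inserting the definitions and dividing the last four lines by $i\omega$, these are equations (3.15) and (3.16) of [12].

*Proof.* The second line is part of the condition $\mathbf w\in\mathbf V_0$. Equation (3.1) states that

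$$
(\mathbf D,\operatorname{curl}\mathbf H')=(\mathbf B,\mathbf H')+\int_{\Omega_I}\mathbf B\cdot\nabla\overline{\psi'}+\mathbf b\cdot\overline{\boldsymbol\alpha'}\qquad\forall\,(\mathbf H',\psi',\boldsymbol\alpha')\in\mathbf V_0.
$$

(i) The triples $(\mathbf H',0,\mathbf 0)$ with $\mathbf H'\in C_0^\infty(\Omega_C)^3$ give $\operatorname{curl}\mathbf D=\mathbf B\in L^2(\Omega_C)^3$.

(ii) For $\xi\in H^1(\Omega)$, the triple $(\nabla\xi|_{\Omega_C},\xi|_{\Omega_I},\mathbf 0)$ satisfies (2.2) and gives $\int_\Omega\mathbf B\cdot\nabla\overline\xi=0$. Thus $\operatorname{div}\mathbf B=0$ in all of $\Omega$ and $\mathbf B\cdot\mathbf n_\Omega=0$. This contains the third, fourth and fifth lines.

(iii) Choose $\mathbf R_j\in H(\operatorname{curl};\Omega_C)$ with $\mathbf R_j\times\mathbf n=\boldsymbol\rho_j\times\mathbf n$, and let $\mathbf e_j$ be the $j$th unit vector. By (i), the triple $(\mathbf R_j,0,\mathbf e_j)$ gives $b_j=(\mathbf D,\operatorname{curl}\mathbf R_j)-(\operatorname{curl}\mathbf D,\mathbf R_j)$. Since $\boldsymbol\rho_j$ is real, (2.1) yields the last line. □

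## 4. Sparse optimal controls

### 4.1. *The problem with $L^1$-cost*

Fix a phase $\phi\in\mathbb R$, a bound $j_{\max}>0$ and a sparsity parameter $\kappa>0$. The currents now have the form $e^{i\phi}J$, where $J$ belongs to

$$
J_{ad}=\{J\in L^2(\Omega_C;\mathbb R^3):\ |J_\ell|\le j_{\max}\text{ a.e.},\ \ell=1,2,3\}.
$$

With $\|J\|_1=\sum_\ell\int_{\Omega_C}|J_\ell|$, we consider

$$
\min_{J\in J_{ad}}\ F(e^{i\phi}J)+\kappa\|J\|_1.\tag{4.1}
$$

Put $D_J=\operatorname{Re}(e^{-i\phi}\mathbf D_{e^{i\phi}J})$. We apply Theorem 3.2 to the set $e^{i\phi}J_{ad}$ and to $\gamma=\kappa\|\cdot\|_1$. It shows that $J^*\in J_{ad}$ solves (4.1) if and only if $G:=D_{J^*}+\nu J^*$ satisfies

$$
\int_{\Omega_C}G\cdot(J-J^*)+\kappa\|J\|_1-\kappa\|J^*\|_1\ge0\qquad\forall\,J\in J_{ad}.\tag{4.2}
$$

The subdifferential $\partial\|J^*\|_1$ is the set of real measurable fields $\Lambda=(\lambda_1,\lambda_2,\lambda_3)$ with

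$$
|\lambda_\ell|\le1,\qquad\lambda_\ell J^*_\ell=|J^*_\ell|\qquad\text{a.e.},\ \ell=1,2,3.\tag{4.3}
$$

These relations directly imply the subgradient inequality $\|J\|_1-\|J^*\|_1\ge\int_{\Omega_C}\Lambda\cdot(J-J^*)$. We write $\mathbb P(t)=\max\{-1,\min\{1,t\}\}$ and set $\operatorname{sgn}0=0$.

### 4.2. *Optimality conditions and sparsity*

**Theorem 4.1** (Optimality conditions for sparse controls) *Let $\nu\ge0$ and $\kappa>0$. A control $J^*\in J_{ad}$ solves (4.1) if and only if there is $\Lambda\in\partial\|J^*\|_1$ such that*

$$
\int_{\Omega_C}(D_{J^*}+\nu J^*+\kappa\Lambda)\cdot(J-J^*)\ge0\qquad\forall\,J\in J_{ad}.\tag{4.4}
$$

*Here $D_{J^*}$ is determined by the unique adjoint state associated with $e^{i\phi}J^*$.*

*Proof.* Let $J^*$ be optimal, and define

$$
\lambda_\ell=\mathbb P(-G_\ell/\kappa),\qquad r_\ell=G_\ell+\kappa\lambda_\ell,\qquad J^\sharp_\ell=-j_{\max}\operatorname{sgn}r_\ell.
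$$

Where $r_\ell\ne0$, we have $|G_\ell|>\kappa$ and $\lambda_\ell=-\operatorname{sgn}G_\ell=-\operatorname{sgn}r_\ell$. Therefore $|J_\ell^\sharp|=\lambda_\ell J_\ell^\sharp$ everywhere. Inserting $J^\sharp\in J_{ad}$ and $G_\ell=r_\ell-\kappa\lambda_\ell$ in (4.2), we obtain

$$
\sum_{\ell=1}^3\int_{\Omega_C}\Big[\big(j_{\max}|r_\ell|+r_\ell J^*_\ell\big)+\kappa\big(|J^*_\ell|-\lambda_\ell J^*_\ell\big)\Big]\le0.
$$

Both terms in parentheses are nonnegative, because $|J_\ell^*|\le j_{\max}$ and $|\lambda_\ell|\le1$. Hence both vanish almost everywhere. The vanishing of the second is (4.3). The vanishing of the first gives

$$
r_\ell(J_\ell-J^*_\ell)=r_\ell J_\ell+j_{\max}|r_\ell|\ge0\qquad\text{a.e., for all }J\in J_{ad},
$$

and (4.4) follows.

Conversely, (4.4) and the subgradient inequality imply (4.2). □

Next we recover Corollaries 4.2 and 4.3 of [12]. For elliptic equations, formulas of the following type go back to [5, 11].

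**Corollary 4.2** (Sparsity) *Let $J^*$ solve (4.1), let $\Lambda$ be any multiplier as in Theorem 4.1, and write $D_\ell=(D_{J^*})_\ell$. Then, almost everywhere, $\lambda_\ell=\mathbb P(-D_\ell/\kappa)$ and*

$$
J^*_\ell=0\ \Rightarrow\ |D_\ell|\le\kappa,\qquad J^*_\ell\ne0\ \Rightarrow\ |D_\ell|\ge\kappa+\nu|J^*_\ell|.
$$

*In particular, if $\nu>0$, then $J_\ell^*=0$ exactly where $|D_\ell|\le\kappa$, up to a null set.*

*Proof.* Put $r=G+\kappa\Lambda$ and test (4.4) with $J_\ell=-j_{\max}\operatorname{sgn}r_\ell$. As before, $r_\ell J_\ell^*=-j_{\max}|r_\ell|$ a.e. Where $J_\ell^*=0$, this gives $r_\ell=0$, that is, $D_\ell=-\kappa\lambda_\ell$. Where $J^*_\ell\ne0$, we have $\lambda_\ell=\operatorname{sgn}J^*_\ell$ and $\lambda_\ell r_\ell\le0$, that is, $-\lambda_\ell D_\ell\ge\kappa+\nu|J_\ell^*|$. All assertions follow from these two relations. □

**Corollary 4.3** *There is a constant $C$, independent of $\kappa>0$, such that every solution $J^*$ of (4.1) satisfies*

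$$
\operatorname{meas}\{\mathbf x\in\Omega_C:J^*_\ell(\mathbf x)\ne0\}\le C^2\kappa^{-2},\qquad\ell=1,2,3.
$$

*Proof.* By Lemma 2.2, the map $J\mapsto D_J$ is affine and continuous in $L^2$, so $C=\sup_{J\in J_{ad}}\|D_J\|$ is finite. By Corollary 4.2, $|D_\ell|\ge\kappa$ a.e. on the set in question. Chebyshev's inequality gives the estimate. □

*Remark 1* In [12, Remark 3] it is left open whether the optimal control vanishes for all sufficiently large $\kappa$. By Corollary 4.2 and Theorem 4.1 with $\Lambda=-D_0/\kappa$, the zero control is optimal if and only if $|(D_0)_\ell|\le\kappa$ a.e. for all $\ell$. This is the familiar threshold from the elliptic case [11, 14].

For square-integrable targets, the threshold can be infinite. Take $\nu_E>0$, $\mathbf u_d=\mathbf 0$ and $\mathbf E_d=e^{i\phi}\nabla p$, where $p\in H^1_0(\Omega_C)$ is real and $\nabla p$ is not essentially bounded. Since $(\nabla p,\operatorname{curl}\mathbf v)=0$ for all $\mathbf v\in\mathbf V_0$, the adjoint state of the zero control vanishes, and $D_0=\nu_E\nabla p$. Thus the zero control is not optimal for any $\kappa$. This example leaves the case of bounded targets undecided.

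## References

[1] A. Alonso Rodríguez and A. Valli. *Eddy current approximation of Maxwell equations.* Springer-Verlag Italia, Milan, 2010.

[2] H. Antil and H. Díaz. Boundary control of time-harmonic eddy current equations. arXiv:2209.15129, 2022.

[3] K. Bredies, D. A. Lorenz, and P. Maass. A generalized conditional gradient method and its connection to an iterative shrinkage method. *Comput. Optim. Appl.*, 42(2):173–193, 2009.

[4] A. Buffa, M. Costabel, and D. Sheen. On traces for $H(\operatorname{curl},\Omega)$ in Lipschitz domains. *J. Math. Anal. Appl.*, 276(2):845–867, 2002.

[5] E. Casas, R. Herzog, and G. Wachsmuth. Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. *SIAM J. Optim.*, 22(3):795–820, 2012.

[6] I. Ekeland and R. Temam. *Analyse convexe et problèmes variationnels.* Dunod, Gauthier-Villars, 1974.

[7] R. El Mezegueldy and Z. Dardour. Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness. arXiv:2611.23098, 2026.

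[8] K. Kunisch and D. Walter. On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217, 2021.

[9] P. Monk. *Finite element methods for Maxwell's equations.* Oxford University Press, New York, 2003.

[10] C. Schneider and W. Alt. Regularization of linear-quadratic control problems with $L^1$-control cost. In *System Modeling and Optimization*, Springer, 2014. hal-01286438.

[11] G. Stadler. Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.*, 44(2):159–181, 2009.

[12] F. Tröltzsch and A. Valli. Optimal control of low-frequency electromagnetic fields in multiply connected conductors. *Optimization*, 65(9):1651–1673, 2016.

[13] F. Tröltzsch and D. Wachsmuth. On the switching behavior of sparse optimal controls for the one-dimensional heat equation. arXiv:1705.03191, 2017.

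[14] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17(3):858–886, 2011.
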